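\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vB}{\boldsymbol{B}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rbmd}{\mathsf{R}_{\mathrm{BMD}}}
\newcommand{\Rlm}{\mathsf{R}_{\mathrm{LM}}}
\newcommand{\Rlay}{\mathsf{R}_{\mathrm{lay}}}
\newcommand{\Clm}{\mathsf{C}_{\mathrm{LM}}}
\newcommand{\Ccm}{\mathsf{C}_{\mathrm{CM}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Ent}{\mathbb{H}}
\DeclareMathOperator{\MI}{\mathbb{I}}
\DeclareMathOperator{\KL}{\mathbb{D}}

\title{Layered Coding for Bit-Metric Decoding\\
and Its Largest Gain over the LM Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

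\begin{document}
\maketitle

\begin{abstract}
Layered superposition codes are combined with bit-metric decoding on discrete memoryless channels with $m$ bit levels and a finite output alphabet. A single-letter rate is derived that is achieved by the bit-wise typicality decoder of B\"ocherer (2014). For every input distribution, the new rate is at least the LM rate optimized over all bit metrics, which in turn is at least B\"ocherer's rate. It is strictly larger than this LM rate unless the latter already equals the mutual information. Without input cost constraints, the largest possible gain is determined asymptotically. For every large $m$, a channel is constructed on which the new rate equals the channel capacity and exceeds the LM rate, optimized over bit metrics and input distributions, by the factor $\ln m-O(\ln\ln m)$. No channel, code or decoder can gain more than the factor $\ln m+O(\ln\ln m)$. On the constructed channels, the gain is also unbounded over refined superposition coding with bit metrics, and over the $N$-letter extensions of both benchmarks with $N=m^{o(1)}$.
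\end{abstract}

\section{Introduction}

In \emph{bit-interleaved coded modulation} (BICM) \cite{zehavi}, each channel input carries a label $\vB=(B_1,\dotsc,B_m)^T$ of $m$ bits. The receiver compares each bit level of a codeword with the channel output $Y$ separately and multiplies the results. This is called \emph{bit-metric decoding} (BMD).

The rate $\sum_i\MI(B_i;Y)$ was obtained for independent uniform bits in \cite{caire,martinez09} and for independent shaped bits in \cite{shaping}. B\"ocherer \cite{boch14} admitted dependent bits and showed that a bit-wise typicality decoder achieves
\begin{align}
\Rbmd(P_{\vB})=\Ent(\vB)-\sum_{i=1}^m\Ent(B_i|Y).\label{eq:bmd}
\end{align}
In \cite{boch16}, it was shown that \eqref{eq:bmd} is at most the \emph{LM rate} \cite{hui,ck81} of the usual bit metric. The LM rate is applied to BICM in \cite{peng,martinez15}, and better choices of the bit metric are studied in \cite{nguyen}. We therefore compare with $\Rlm(P_{\vB})$, the supremum of the LM rate over \emph{all} bit metrics, and with its maximum $\Clm$ over all input distributions.

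For a fixed metric, two ways to go beyond the LM rate are known. One is to code over blocks of $N$ letters \cite{cn95}. The other is to use multiuser codes, namely parallel coding \cite{lapidoth} and two-layer superposition coding \cite{somekh,scarlett16}. Among these single-letter constructions, \emph{refined superposition coding} \cite{scarlett16} gives the highest rates. The two ways are combined in \cite{counter}; see \cite{survey,scarlett26} for overviews. These works do not say when or by how much BMD can exceed the LM rate once the bit metric itself has been optimized.

In Sec.~\ref{sec:rate}, we keep the decoder of \cite{boch14} and replace its codebook by a superposition code with any number of layers. We call this scheme \emph{layered BMD} and denote its rate by $\Rlay$. The ensemble and its error analysis directly extend the two-layer case in \cite{somekh,scarlett16}. Our main contribution is to answer the two questions above for channels with finite alphabets. First, for every channel and every input distribution,
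\begin{align}
\Rbmd\le\Rlm\le\Rlay\le\MI(\vB;Y),\label{eq:chain}
\end{align}
and the middle inequality is strict \emph{whenever} $\Rlm<\MI(\vB;Y)$. In Sec.~\ref{sec:ask}, we verify this condition for Gray-labeled \emph{amplitude shift keying} (ASK) with $m\ge2$, a positive input distribution, and a quantized Gaussian channel. Second, in the absence of cost constraints, the supremum over all channels with $m$ bit levels and positive capacity satisfies
\begin{align}
\sup\frac{\sup_{P_{\vB}}\Rlay(P_{\vB})}{\Clm}=\ln m+O(\ln\ln m).\label{eq:law}
\end{align}
This remains true with the \emph{coded modulation} (CM) capacity in the numerator, so no other scheme can improve the leading term. The channels that give the lower bound in \eqref{eq:law} are built in Sec.~\ref{sec:design}. On them, layered BMD achieves the CM capacity, while all rates mentioned above, with $N=m^{o(1)}$, are a vanishing fraction of it.

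\section{Achievable Rate for Layered BMD}
\label{sec:rate}

Let $W$ be a \emph{discrete memoryless channel} (DMC) with input $\vB\in\{0,1\}^m$ and a finite output alphabet. We write $P$ for the true joint distribution. A subscript $Q$ means that a quantity is evaluated under $Q$ instead. We use $\log=\log_2$, $U_{k:j}=(U_k,\dotsc,U_j)$ and $U^j=U_{1:j}$. The CM capacity is $\Ccm=\max_{P_{\vB}}\MI(\vB;Y)$.

\subsection{Decoders and Benchmarks}

A codeword \emph{passes} if, for every level $i$, the joint type of $(b_i^n,y^n)$ lies entrywise between $(1-\epsilon)P_{B_iY}$ and $(1+\epsilon)P_{B_iY}$. The \emph{bit-wise typicality decoder} of \cite{boch14} outputs the codeword that passes if there is exactly one, and fails otherwise.

A \emph{bit metric} is a function $q(\vb,y)=\prod_iq_i(b_i,y)$ with arbitrary $q_i\ge0$. The \emph{maximum-metric decoder} maximizes $\prod_tq(\vb_t,y_t)$ over the codebook, and ties count as errors. We call a rate achievable if every smaller rate permits a vanishing error probability, with a suitable $\epsilon>0$ in the case of the typicality decoder.

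The LM rate of $q$ is the minimum of $\MI_Q(\vB;Y)$ subject to $Q_{\vB}=P_{\vB}$, $Q_Y=P_Y$ and $\Ex_Q\log q\ge\Ex\log q$. Define
\begin{align}
\cL&=\{Q_{\vB Y}\colon Q_{\vB}=P_{\vB},\ Q_{B_iY}=P_{B_iY}\ \forall i\},\nonumber\\
\Rlm(P_{\vB})&=\min_{Q\in\cL}\MI_Q(\vB;Y).\label{eq:lm}
\end{align}
Each $Q\in\cL$ is feasible for every bit metric, so no bit metric has an LM rate above \eqref{eq:lm}.

For $N$ channel uses with input distribution $P_{\vB^N}$, let $\Rlm^{(N)}$ be the minimum of $\MI_Q(\vB^N;Y^N)$ subject to $Q_{\vB^N}=P_{\vB^N}$, $Q_{Y^N}=P_{Y^N}$ and $Q_{B_{i,t}Y_t}=P_{B_{i,t}Y_t}$ for all $i,t$. For the same reason, it bounds the $N$-letter LM rate of every bit metric. We set
\begin{align*}
\Clm^{(N)}=\frac1N\sup_{P_{\vB^N}}\Rlm^{(N)},\qquad\Clm=\Clm^{(1)}.
\end{align*}
We need the following form of a standard duality.

\begin{lemma}\label{lem:dual}
Let $f$ range over all real functions of the form $c(y^N)+\sum_t\lambda_t(y_t)^T\vb_t$, and let $\nu_f(y^N|\vb^N)$ be the conditional distribution proportional to $2^{f(\vb^N,y^N)}$. Then
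\begin{align}
\Rlm^{(N)}=\sup_f\Ex\log\frac{\nu_f(Y^N|\vB^N)}{P_{Y^N}(Y^N)}.\label{eq:dual}
\end{align}
\end{lemma}
\begin{IEEEproof}
A distribution $Q$ with $Q_{\vB^N}=P_{\vB^N}$ is feasible if and only if $\Ex_Qf=\Ex f$ for all $f$. Minimizing over all $Q$ with this input marginal, we thus have
\begin{multline*}
\Rlm^{(N)}=\Ent(Y^N)\\
+\min_Q\sup_f\bigl[\Ex f-\Ex_Qf-\Ent_Q(Y^N|\vB^N)\bigr].
\end{multline*}
The bracket is linear in $f$, and it is convex and continuous in $Q$ on a compact convex set. By the minimax theorem \cite{sion}, we may exchange the two operations. For fixed $f$, the minimum is attained by $Q_{Y^N|\vB^N}=\nu_f$ and equals $\Ex\log\nu_f$.
\end{IEEEproof}

For $N=1$, the function $2^f$ is a bit metric. Every $Q$ that is feasible for its LM rate satisfies $\MI_Q(\vB;Y)\ge\Ex_Q\log(\nu_f/P_Y)\ge\Ex\log(\nu_f/P_Y)$. Hence \eqref{eq:lm} is exactly the supremum of the LM rate over all bit metrics.

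\subsection{Main Results}

A \emph{layering} of $P_{\vB}$ consists of random variables $U_1,\dotsc,U_L$ on finite alphabets and a function $\beta$ such that $\vB=\beta(U^L)$ has distribution $P_{\vB}$. The output $Y$ is generated from $\vB$ by $W$. Let $\cQ_k$ be the set of all $Q_{U^LY}$ with
\begin{align}
&Q_{U^L}=P_{U^L},\qquad Q_{U^{k-1}Y}=P_{U^{k-1}Y},\label{eq:c1}\\
&Q_{B_iY}=P_{B_iY},\qquad i=1,\dotsc,m.\label{eq:c2}
\end{align}
Starting from $S_{L+1}=0$, define for $k=L,\dotsc,1$
\begin{align}
S_k=\min_{Q\in\cQ_k}\max_{k\le j\le L}\bigl[\MI_Q(U_{k:j};Y|U^{k-1})+S_{j+1}\bigr].\label{eq:rec}
\end{align}
Each step is a convex program, and the term $j=k$ shows that $S_k\ge S_{k+1}$. Let $\Rlay(P_{\vB})$ be the supremum of $S_1$ over all layerings.

\begin{theorem}\label{th:rate}
The bit-wise typicality decoder achieves $\Rlay(P_{\vB})$ with codewords whose composition tends to $P_{\vB}$. If $q$ is a positive bit metric and \eqref{eq:c2} is replaced by $\Ex_Q\log q\ge\Ex\log q$, then the resulting $S_1$ is achieved by the maximum-metric decoder.
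\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\begin{theorem}\label{th:strict}
The inequalities \eqref{eq:chain} hold for every $W$ and $P_{\vB}$. If $\Rlm(P_{\vB})<\MI(\vB;Y)$, then $\Rlay(P_{\vB})>\Rlm(P_{\vB})$, and two layers suffice for a strict gain.
\end{theorem}
\begin{IEEEproof}
For $Q\in\cL$, we have $\Ent_Q(\vB|Y)\le\sum_i\Ent(B_i|Y)$, which gives the first inequality. The layering $U_1=\vB$ gives the second. Choosing $Q=P$ in \eqref{eq:rec} shows by backward induction that $S_k\le\MI(U^L;Y|U^{k-1})$, which gives the third.

On $\cL$, the objective of \eqref{eq:lm} is a constant minus $\Ent_Q(\vB,Y)$. It is strictly convex and has a unique minimizer $Q^*$. Suppose that $\Rlm<\MI(\vB;Y)$, so that $Q^*\ne P_{\vB Y}$. Let $k$ be the largest index for which $Q^*$ and $P$ agree on $(B_1,\dotsc,B_k,Y)$. Then $1\le k<m$. Put $G=(B_1,\dotsc,B_k)$.

For each $g$ with $P_G(g)>0$, let $Q^g$ be the minimizer in \eqref{eq:lm} for the input distribution $P_{\vB|G=g}$. The mixture $Q'=\sum_gP_G(g)Q^g$ belongs to $\cL$ and agrees with $P$ on $(G,B_{k+1},Y)$. By the choice of $k$, we have $Q'\ne Q^*$, and therefore $\MI_{Q'}(\vB;Y)>\MI_{Q^*}(\vB;Y)$. The term $\MI(G;Y)$ is the same under both distributions. Subtracting it, we find a value $g$ with
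\begin{align}
\Rlm(P_{\vB|G=g})>\MI_{Q^*}(\vB;Y|G=g).\label{eq:g}
\end{align}

Let $U_1$ be a special symbol $*$ if $G=g$ and let $U_1=\vB$ otherwise. Let $U_2=\vB$. By \eqref{eq:c1}, every $Q\in\cQ_2$ coincides with $P$ outside the event $G=g$. By \eqref{eq:c2}, its conditional distribution given $G=g$ is then feasible in \eqref{eq:lm} for $P_{\vB|G=g}$. With \eqref{eq:g}, we obtain
\begin{align}
S_2\ge P_G(g)\Rlm(P_{\vB|G=g})>\MI_{Q^*}(\vB;Y|U_1).\label{eq:s2}
\end{align}
Both layers are functions of $\vB$, so
\begin{align*}
S_1=\min_{Q\in\cL}\max\bigl\{\MI_Q(U_1;Y)+S_2,\ \MI_Q(\vB;Y)\bigr\}.
\end{align*}
At $Q=Q^*$, the first term exceeds $\Rlm$ by \eqref{eq:s2}. At every other $Q$, the second term does. The minimum is attained, so $S_1>\Rlm$.
\end{IEEEproof}

\begin{theorem}\label{th:gain}
There is an absolute constant $c$ such that the following holds for all sufficiently large $m$.
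\begin{enumerate}
\item[(a)] There is a DMC with $m$ bit levels and an input distribution such that $\Rlay(P_{\vB})=\Ccm>0$ and
\begin{align}
\Ccm&\ge(\ln m-c\ln\ln m)\,\Clm,\label{eq:gain1}\\
\Ccm&\ge\frac{\ln m-c\ln\ln m}{\ln N+3}\,\Clm^{(N)}\quad\forall N\ge1.\label{eq:gainN}
\end{align}
On this DMC, every rate below $\Ccm$ is also achieved by the maximum-metric decoder with a suitable positive bit metric.
\item[(b)] Every DMC with $m$ bit levels satisfies
\begin{align*}
\Ccm\le(\ln m+c\ln\ln m)\,\Clm.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sec.~\ref{sec:design} for (a) and Appendix~\ref{app:upper} for (b).
\end{IEEEproof}

\subsection{Discussion}

Refined superposition coding \cite[Theo.~7]{scarlett16} with metric $q$ achieves $R_0+\sum_uP_U(u)R_{1u}$. Here each $R_{1u}\ge0$ is at most the LM rate of $P_{\vB|U=u}$, and $R_0$ is at most the minimum of
\begin{multline*}
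\MI_Q(U;Y)\\
+\Bigl[\max_{\mathcal K\ne\emptyset}\sum_{u\in\mathcal K}P_U(u)\bigl(\MI_Q(\vB;Y|U=u)-R_{1u}\bigr)\Bigr]^+
\end{multline*}
subject to $Q_{U\vB}=P_{U\vB}$, $Q_Y=P_Y$ and $\Ex_Q\log q\ge\Ex\log q$. This objective is at most $\MI_Q(U,\vB;Y)$. Restricting the minimum to Markov chains $U-\vB-Y$ shows that $R_0$ is at most the LM rate of $P_{\vB}$. With a bit metric, the total rate is thus at most $2\Clm$, and at most $2\Clm^{(N)}$ per letter for the $N$-letter version. Theorem~\ref{th:gain}(a) exceeds these rates by an unbounded factor when $N=m^{o(1)}$.

Many layers are needed for such a gain. In \eqref{eq:rec}, let $Q$ generate $Y$ from $(U^{k-1},\vB)$ by the minimizer of \eqref{eq:lm} for $P_{\vB|U^{k-1}}$. This gives $S_k\le\Clm+S_{k+1}$ and so $S_1\le L\,\Clm$. On the channel of Theorem~\ref{th:gain}(a), a layering with $S_1=\Ccm$ must have $L\ge\ln m-c\ln\ln m$.

\section{Gray-Labeled ASK on the Gaussian Channel}
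\label{sec:ask}

Consider equidistant $2^m$-ASK with the binary reflected Gray code and additive white Gaussian noise, at any finite positive signal-to-noise ratio. The output is quantized into finitely many intervals, at least two.

\begin{corollary}
If $m\ge2$ and $P_{\vB}$ is positive, then $\Rlay(P_{\vB})>\Rlm(P_{\vB})\ge\Rbmd(P_{\vB})$.
\end{corollary}
\begin{IEEEproof}
The labels $\vb^{(1)},\dotsc,\vb^{(4)}$ of the four leftmost points share a prefix and end in $00,01,11,10$. Hence $\vb^{(1)}+\vb^{(3)}=\vb^{(2)}+\vb^{(4)}$ over the reals. Let $y_+$ and $y_-$ be the rightmost and leftmost intervals. For $r=1,\dotsc,4$, add $(-1)^{r+1}\eta$ to $P_{\vB Y}(\vb^{(r)},y_+)$ and subtract it from $P_{\vB Y}(\vb^{(r)},y_-)$. For small $\eta$, the result lies in $\cL$. The derivative of its mutual information at $\eta=0$ is
\begin{align*}
\xi_1-\xi_2+\xi_3-\xi_4,\qquad\xi_r=\log\frac{W(y_+|\vb^{(r)})}{W(y_-|\vb^{(r)})}.
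\end{align*}
This is negative because $\xi_r$ is strictly increasing in $r$. Thus $\Rlm<\MI(\vB;Y)$ and Theorem~\ref{th:strict} applies.
\end{IEEEproof}

The corollary covers the quantized $8$-ASK example of \cite{boch14}. We have not computed the gain there. It must be small, since \eqref{eq:bmd} is reported to be within $0.0094$~dB of the CM capacity at $2$ bits per channel use.

\section{Channel Design for the Largest Gain}
\label{sec:design}

We prove Theorem~\ref{th:gain}(a). The input will have $L$ parts of decreasing lengths, and the channel will deliver one of them. In the label, each part is hidden by an additive mask that depends on the earlier parts. The mask cancels when two codewords with the same earlier layers are compared. Independent codewords, on the other hand, can make use of a part only if the earlier parts are confined to a small set. All $O(\cdot)$ terms below have absolute constants, and $m$ is large.

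\subsection{Parameters}

Let $h$ be the largest integer with $2h^{10}2^h\le m$. Then
\begin{align}
h\ln2=\ln m-O(\ln\ln m).\label{eq:h}
\end{align}
Let $\ell_1>\dotsb>\ell_L$ be the $L=h^2$ numbers $h^2r2^s$ with integers $h\le r<2h$ and $0\le s<h$. We have
\begin{align*}
\ell_L=h^3,\quad 2^{h-1}\le\frac{\ell_1}{\ell_L}\le2^h,\quad\frac{\ell_{j-1}}{\ell_j}\le1+\frac1h.
\end{align*}
Put $\Sigma=\sum_j\ell_j\le h^52^h$ and $D_j=\lceil h^2\Sigma/\ell_j\rceil$, so that
\begin{align}
h^2\Sigma\le D_j\ell_j\le2h^2\Sigma.\label{eq:D}
\end{align}
Let $J$ be a random index with $\Pr[J\le j]=h^3/\ell_j$, and write $p_j=\Pr[J=j]$. The law of $\ell_J$ is a discrete form of the equal-revenue distribution from the theory of pricing. For $1\le x\le1+1/h$, we have $\frac{h}{h+1}\ln x\le1-1/x\le\ln x$. Therefore
\begin{align}
\bar\ell:=\sum_jp_j\ell_j&=h^3\Bigl[1+\sum_{j=2}^L\Bigl(1-\frac{\ell_j}{\ell_{j-1}}\Bigr)\Bigr]\nonumber\\
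&=h^3\bigl(h\ln2+O(1)\bigr).\label{eq:lbar}
\end{align}

\subsection{Labeling and Channel}

Let $v=(v_1,\dotsc,v_L)$ with $v_j\in\{0,1\}^{\ell_j}$. Take disjoint sets $\cA_1,\dotsc,\cA_L$ of \emph{states} with $|\cA_j|=D_j$. For each $a\in\cA_j$ and each prefix $u=v^{j-1}$, we fix two \emph{keys of layer $j$},
\begin{align*}
\kappa_a(u)\in\{0,1\}^{\ell_j},\qquad\phi_a(u)\in\{0,\dotsc,2^h-2\}^{\ell_j}.
\end{align*}
They are chosen in Lemma~\ref{lem:keys} below. Define
\begin{align*}
z_a(v)&=v_j\oplus\kappa_a(v^{j-1}),\\
x_a(v)&=z_a(v)+\phi_a(v^{j-1}),
\end{align*}
where $\oplus$ is modulo $2$ and $+$ is over the integers. Both vectors depend only on $v^j$.

The label $\vb(v)$ lists the $h$ binary digits of every entry of every $x_a(v)$. By \eqref{eq:D}, this takes at most $hL\cdot2h^2\Sigma\le m$ bits, and we fill up with zeros. The map $v\mapsto\vb(v)$ is injective, because $v_1,v_2,\dotsc$ can be recovered in turn.

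The channel output is $Y=(A,Z)$. The channel draws $J$ and then draws $A$ uniformly from $\cA_J$, independently of the input. On input $\vb(v)$, it sets $Z=z_A(v)$. On any other input, $Z$ is uniform on $\{0,1\}^{\ell_J}$. Since $\MI(\vB;Y)\le\Ent(Z|A)$, we have $\Ccm\le\bar\ell$.

\subsection{Rate of Layered BMD}

Let the layers be independent uniform vectors $U_j\in\{0,1\}^{\ell_j}$, and let $\vB=\vb(U^L)$. For $y=(a,z)$, define
\begin{align*}
f_j(\vb,y)=\ind\{a\in\cA_j\}\sum_l(2z_l-1)x_{a,l},
\end{align*}
where the integers $x_{a,l}$ are read from their digits in $\vb$. This function is linear in $\vb$. For binary vectors, $\sum_l(2z_l-1)z'_l=\sum_lz_l-d_{\mathrm H}(z,z')$, where $d_{\mathrm H}$ is the Hamming distance. Hence there is a function $g_j$ with
\begin{align*}
f_j(\vb(v),y)&=g_j(v^{j-1},y)-\delta_j(v^j,y),\\
\delta_j(v^j,y)&=\ind\{a\in\cA_j\}\,d_{\mathrm H}(z,z_a(v)).
\end{align*}
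Under $P$, we have $\delta_j=0$ almost surely.

Let $Q\in\cQ_k$. Then $\Ex_Qg_k=\Ex g_k$ by \eqref{eq:c1} and $\Ex_Qf_k=\Ex f_k$ by \eqref{eq:c2}. Thus $\Ex_Q\delta_k=0$. Consequently, $U_k$ is determined by $(U^{k-1},Y)$ on the event $A\in\cA_k$, whose probability under $Q$ is $p_k$. This gives
\begin{align}
\MI_Q(U_k;Y|U^{k-1})\ge\ell_k-(1-p_k)\ell_k=p_k\ell_k.\label{eq:stage}
\end{align}
By \eqref{eq:rec}, $S_k\ge p_k\ell_k+S_{k+1}$. We conclude that
\begin{align}
\Rlay(P_{\vB})=\Ccm=\bar\ell.\label{eq:cap}
\end{align}

For the maximum-metric decoder, use the bit metric with $\log q=\sum_j\theta^jf_j$, where $0<\theta<1$. Suppose that $Q$ satisfies \eqref{eq:c1} and $\Ex_Q\log q\ge\Ex\log q$. For $j<k$, we have $\Ex_Qf_j=\Ex f_j$ by \eqref{eq:c1}. It follows that
\begin{align*}
\Ex_Q\delta_k\le2\theta\sum_{j>k}\max|f_j|.
\end{align*}
The derivation of \eqref{eq:stage} needs only \eqref{eq:c1} and $\Ex_Q\delta_k=0$. By compactness, \eqref{eq:stage} therefore holds for all these $Q$ up to an error that vanishes uniformly as $\theta\to0$. By Theorem~\ref{th:rate}, every rate below $\bar\ell$ is achieved for small $\theta$.

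\subsection{Bound on the LM Rate}

A \emph{linear model} is a family of conditional distributions $\nu_a(z|\vb)$ proportional to $2^{f_{a,z}(\vb)}$, where every $f_{a,z}$ is affine in $\vb$.

\begin{lemma}\label{lem:keys}
The keys can be chosen such that for every input distribution, every linear model and every set $\cA'$ of states,
\begin{align}
\Ex\Bigl[\ind\{A\in\cA'\}\log\frac{\nu_A(Z|\vB)}{P_{Z|A}(Z|A)}\Bigr]\le h^3+O(h^2).\label{eq:keys}
\end{align}
\end{lemma}
\begin{IEEEproof}
We may assume that $\cA'$ contains all states, since for $a\notin\cA'$ we can let $\nu_a$ be independent of $\vb$ and tend to $P_{Z|A}(\cdot|a)$.

\emph{Counting rankings:} Order the values $z$ by decreasing $f_{a,z}(\vb)$, breaking ties lexicographically. Let $r_a(z|\vb)\ge1$ be the rank of $z$. Then
\begin{align}
\nu_a(z|\vb)\le1/r_a(z|\vb).\label{eq:rank}
\end{align}
For $a\in\cA_j$, the function $r_a$ is determined by the signs of the differences $f_{a,z}(\vb)-f_{a,z'}(\vb)$. These are at most $2^{m+2\ell_j}\le2^{3m}$ linear forms in $(m+1)2^{\ell_j}$ coefficients.

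Let $F(K,d)$ be the largest number of sign patterns in $\{-,0,+\}^K$ of $K$ linear forms in $d$ variables. Adding one hyperplane at a time, as in \cite{cover}, gives $F(K,d)\le F(K-1,d)+2F(K-1,d-1)$ and so $F(K,d)\le(2K+1)^d$. Put $M_j=m^42^{\ell_j}$. Since $D_j\le m$, the number of possible families $(r_a)_{a\in\cA_j}$ is at most
\begin{align}
2^{m(m+1)(3m+2)2^{\ell_j}}\le2^{M_j/2}.\label{eq:count}
\end{align}
This collection of families does not depend on the keys.

\emph{Choosing the keys:} Draw all keys independently and uniformly. Fix $j$ and one family $(r_a)_{a\in\cA_j}$, and condition on the keys of all other layers. Define
\begin{align*}
\sigma(v)=\prod_{a\in\cA_j}\frac{2^{\ell_j}}{(1+\ell_j)\,r_a(z_a(v)|\vb(v))}.
\end{align*}
For fixed $v$, this is a function of the $D_j\ell_j$ independent pairs $(z_{a,l}(v),x_{a,l}(v))$. Suppose first that these pairs were uniform on $\{0,1\}\times\{0,\dotsc,2^h-1\}$. Given the label, the $z_a(v)$ would then be independent and uniform. As $\sum_{r\le2^{\ell_j}}1/r\le1+\ell_j$, the mean of $\sigma(v)$ would be at most $1$. In fact, each value of a pair has at most $(1-2^{-h})^{-1}$ times its uniform probability. By \eqref{eq:D},
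\begin{align*}
\Ex\sigma(v)\le(1-2^{-h})^{-2h^2\Sigma}\le2^\Sigma.
\end{align*}

Call a prefix $u=v^{j-1}$ \emph{exposed} if some extension $v$ of $u$ has $\sigma(v)>2^{3\Sigma}$. There are $2^\Sigma$ vectors $v$, so Markov's inequality gives
\begin{align*}
\sum_u\Pr[u\text{ is exposed}]\le2^{-\Sigma}\le1/2.
\end{align*}
These events are independent, since different prefixes use different keys of layer $j$. A union bound over the sets of $M_j$ prefixes shows that $M_j$ or more are exposed with probability at most $2^{-M_j}$. We now use \eqref{eq:count} and $\sum_j2^{-M_j/2}<1$. It follows that there are keys such that, for every $j$ and every family, fewer than $M_j$ prefixes are exposed. We fix such keys.

\emph{Bounding the expectation:} Given a linear model, let $\cE_j$ be its set of exposed prefixes in layer $j$. If $v^{j-1}\notin\cE_j$, then \eqref{eq:rank} and \eqref{eq:D} give
\begin{multline}
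\frac1{D_j}\sum_{a\in\cA_j}\log\bigl[2^{\ell_j}\nu_a(z_a(v)|\vb(v))\bigr]\\
\le\log(1+\ell_j)+3\ell_j/h^2.\label{eq:hidden}
\end{multline}
For $a\in\cA_j$ and $k>j$, the value of $z_a$ is determined by a prefix $v^{k-1}$. We may therefore define
\begin{align*}
\rho_a(z)=\frac1L\Bigl[2^{-\ell_j}+\sum_{k>j}\frac{|\{u\in\cE_k\colon z_a(u)=z\}|}{M_k}\Bigr].
\end{align*}
Since $\sum_z\rho_a(z)\le1$, the left side of \eqref{eq:keys} is at most $\Ex\log[\nu_A(Z|\vB)/\rho_A(Z)]$. We bound this expectation for each fixed input.

If the input is not of the form $\vb(v)$, then $Z$ is uniform given $A$ and the expectation is at most $\log L$. For the input $\vb(v)$, let $k$ be the largest index with $v^{k-1}\in\cE_k$, and let $k=0$ if there is none. If $k\ge1$, then $\rho_A(Z)\ge1/(LM_k)$ on the event $J\le k$. As $\nu_A\le1$, this event contributes at most
\begin{align*}
\frac{h^3}{\ell_k}\log(LM_k)\le h^3+\log(Lm^4)=h^3+O(h).
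\end{align*}
On the event $J>k$, we use $\rho_A(Z)\ge2^{-\ell_J}/L$ and \eqref{eq:hidden}. By \eqref{eq:lbar}, this event contributes at most
\begin{align*}
\log L+\log(1+\ell_1)+3\bar\ell/h^2=O(h^2).
\end{align*}
Adding the two contributions proves \eqref{eq:keys}.
\end{IEEEproof}

We now apply Lemma~\ref{lem:dual} with $N=1$ and factor $\nu_f(a,z|\vb)=\nu_f(a|\vb)\nu_f(z|a,\vb)$. Since $A$ is independent of $\vB$, we have $\Ex\log[\nu_f(A|\vB)/P_A(A)]\le0$. The second factor is a linear model. Hence $\Clm\le h^3+O(h^2)$. Together with \eqref{eq:h}, \eqref{eq:lbar} and \eqref{eq:cap}, this proves \eqref{eq:gain1}.

\subsection{Bound on the $N$-Letter LM Rates}

In \eqref{eq:dual}, the states $A^N$ again contribute at most zero. Let $\tau$ be the first position at which $\ell_{J_t}$ is largest; it is a function of $A^N$. We next split off the outputs $Z_t$ with $t\ne\tau$. Their conditional probability under $\nu_f$ is at most $1$, so they contribute at most their entropy given $A^N$. Writing $Y_{\sim t}$ for all outputs except $Y_t$, we bound the expectation in \eqref{eq:dual} by
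\begin{multline}
\Ex\sum_{t\ne\tau}\ell_{J_t}\\
+\sum_{t=1}^N\Ex\Bigl[\ind\{\tau=t\}\log\frac{\nu_f(Z_t|A_t,Y_{\sim t},\vB^N)}{P(Z_t|A_t,Y_{\sim t})}\Bigr].\label{eq:split}
\end{multline}
Condition the $t$th summand in the second line on $Y_{\sim t}$. Then $(\vB_t,Y_t)$ is an input--output pair of $W$, and $\tau=t$ is a condition on $A_t$. By the form of $f$, the numerator depends on $\vB^N$ only through $\vB_t$ and is a linear model. By Lemma~\ref{lem:keys}, each summand is at most $h^3+O(h^2)$.

Let $K_\gamma$ be the number of positions with $\ell_{J_t}\ge\gamma$. It is binomial with success probability $\pi_\gamma\le\min\{1,h^3/\gamma\}$. The first line of \eqref{eq:split} equals
\begin{align*}
\int_0^\infty\!\Ex(K_\gamma-1)^+d\gamma
&\le\int_0^{Nh^3}\!\!N\pi_\gamma\,d\gamma+\int_{Nh^3}^\infty\!\frac{N^2\pi_\gamma^2}{2}\,d\gamma\\
&\le Nh^3(\ln N+3/2).
\end{align*}
For large $h$, we obtain $\Clm^{(N)}\le h^3(\ln N+3)$ for all $N$. This proves \eqref{eq:gainN} and completes the proof of Theorem~\ref{th:gain}(a).

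\section{Conclusions}

On finite-alphabet channels, a change of the codebook alone lets the bit-wise typicality decoder exceed the optimized LM rate whenever that rate is below the mutual information. Without cost constraints, the largest gain after optimizing the input distribution is the factor $\ln m+O(\ln\ln m)$, and it occurs on channels where BMD achieves the CM capacity.

These extremal channels are artificial, and the capacity of BMD on a general channel remains open. Theorem~\ref{th:strict} concerns the typicality decoder, and we have not proved it for the maximum-metric decoder. Our comparison with refined superposition coding and with $N$-letter rates is made on the constructed channels only, and it asserts no gain over the limit $N\to\infty$ at fixed $m$.

\appendices

\section{Proof of Theorem \ref{th:rate}}
\label{app:rate}

We use the method of types \cite[Chap.~2]{ckbook}. Fix a layering and $\delta>0$, and put $R_k=[S_k-S_{k+1}-\delta]^+$. Then $\sum_kR_k\ge S_1-L\delta$. Since $R_l\le S_l-S_{l+1}$ for all $l$, every $k$ with $R_k>0$ satisfies
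\begin{align}
R_k+\dotsb+R_j\le S_k-S_{j+1}-\delta,\qquad j\ge k.\label{eq:partial}
\end{align}
Choose $n$-types $P^{(n)}\to P_{U^L}$ with the same support as $P_{U^L}$.

\emph{Codebook Construction:} Build a tree of depth $L$ in which each node at depth $k-1$ has $\lceil2^{nR_k}\rceil$ children. Each child receives a length-$n$ sequence of letters of $U_k$. Given the sequences of its ancestors, this sequence is drawn independently and uniformly among those that give the joint type $P^{(n)}_{U^k}$.

\emph{Encoding:} The messages are the leaves. The codeword is obtained by applying $\beta$ letter by letter to the $L$ sequences on the path to the leaf.

\emph{Decoding:} We treat both decoders together. A wrong leaf is a \emph{competitor} if its codeword passes or, for the maximum-metric decoder, if its metric is at least that of the transmitted codeword.

\emph{First error event:} This is the event that the joint type of the transmitted path and $Y^n$ does not lie entrywise between $(1-\epsilon)P_{U^LY}$ and $(1+\epsilon)P_{U^LY}$. Its probability vanishes by the law of large numbers. Outside this event, the transmitted codeword passes.

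\emph{Second error event:} This is the event that the first does not occur and a competitor exists. Let $k$ be the first depth at which the competitor leaves the transmitted path. Then $R_k>0$. Let $Q$ be the joint type of its path and $Y^n$. The two paths have the same composition and share their first $k-1$ sequences, so $Q$ satisfies \eqref{eq:c1} up to $\epsilon$ in each entry. It also satisfies \eqref{eq:c2} up to $\epsilon$, or the metric constraint up to $\epsilon\max|\log q|$.

As $\epsilon\to0$, these relaxed constraints define compact sets that decrease to $\cQ_k$. The objective in \eqref{eq:rec} is continuous. We can therefore fix $\epsilon$ so small that, for all $k$, every such $Q$ has an index $j=j(k,Q)\ge k$ with
\begin{align}
\MI_Q(U_{k:j};Y|U^{k-1})\ge S_k-S_{j+1}-\delta/2.\label{eq:margin}
\end{align}

Fix $k$ and $Q$. As in the two-layer analyses of \cite{somekh,scarlett16}, we apply the union bound to nodes at depth $j$ and not to leaves. A competitor of type $Q$ has a node at depth $j$ on its path that leaves the transmitted path at depth $k$ and has joint type $Q_{U^jY}$ with $Y^n$. There are at most $2^L2^{n(R_k+\dotsb+R_j)}$ candidate nodes. Given the transmitted path and $Y^n$, the sequences at depths $k,\dotsc,j$ of a candidate are uniform on their conditional type class. By the standard bounds on the sizes of conditional type classes, the candidate has joint type $Q_{U^jY}$ with probability at most
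\begin{align*}
\mathrm{poly}(n)\,2^{-n\MI_Q(U_{k:j};Y|U^{k-1})}.
\end{align*}
By \eqref{eq:partial} and \eqref{eq:margin}, the union over the candidates has probability at most $\mathrm{poly}(n)2^{-n\delta/2}$. There are polynomially many pairs $(k,Q)$, so the probability of the second error event vanishes.

Hence some sequence of codes of rate at least $S_1-L\delta$ has vanishing error probability. The layering and $\delta$ were arbitrary.\hfill\IEEEQED

\section{Proof of Theorem \ref{th:gain}(b)}
\label{app:upper}

The claim does not depend on the unit, and we use nats here. Let $P_{\vB}$ achieve $\Ccm$, and discard inputs and outputs of probability zero. Put
\begin{align*}
\imath(\vb,y)=\ln\frac{W(y|\vb)}{P_Y(y)},\qquad T(\gamma)=\Pr[\imath(\vB,Y)>\gamma].
\end{align*}
For an absolute constant $\gamma_0\ge1$ that is fixed below, we write
\begin{align}
\Ccm=\Ex\min\{\imath,\gamma_0\}+\int_{\gamma_0}^m\!T(\gamma)\,d\gamma+\Ex(\imath-m)^+.\label{eq:three}
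\end{align}
Let $\bar{\vB}\sim P_{\vB}$ be independent of $Y$ and let $r=W(Y|\bar{\vB})/P_Y(Y)$. Then $\Ex r=1$.

\emph{First term:} Consider the uniform distribution on two labels $\vb\ne\vb'$. One bit determines the input, so $\cL$ has a single element and $\Rlm$ equals the mutual information. The mutual information is at least the cutoff rate \cite[Sec.~5.6]{gallager}. With $\zeta=\sum_y\sqrt{W(y|\vb)W(y|\vb')}$, this means
\begin{align*}
\Clm\ge-\ln\frac{1+\zeta}{2}\ge\frac{1-\zeta}{2}.
\end{align*}
Thus $\zeta\ge1-2\Clm$ for all pairs of labels. Concavity of the square root gives $\Ex\sqrt r\ge1-2\Clm$, that is, $\Ex(\sqrt r-1)^2\le4\Clm$. The function
\begin{align*}
x\mapsto\frac{x\min\{\ln x,\gamma_0\}-x+1}{(\sqrt x-1)^2}
\end{align*}
has finite limits at $0$, $1$ and $\infty$, so it is bounded by a constant $c_0$. Therefore
\begin{align}
\Ex\min\{\imath,\gamma_0\}&=\Ex[r\min\{\ln r,\gamma_0\}-r+1]\nonumber\\
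&\le4c_0\Clm.\label{eq:t1}
\end{align}

\emph{Second term:} We build a bit metric from Shannon's threshold decoder \cite{shannon57}. Draw $M\ge2$ labels $X_1,\dotsc,X_M$ independently from $P_{\vB}$, and use them with equal probabilities. For any positive bit metric $q$, this input distribution satisfies
\begin{align}
\Clm\ge\Ex\ln\frac{q(\vB,Y)}{\frac1M\sum_lq(X_l,Y)}.\label{eq:gmi}
\end{align}
Indeed, the expectation has the same value under all $Q\in\cL$, and under $Q$ it is at most $\MI_Q(\vB;Y)$.

Keep the function $\imath$ defined above. Say that $y$ \emph{points to} $k$ if $k$ is the only index with $\imath(X_k,y)>\gamma$. In that case no other $X_l$ equals $X_k$. We can then choose at most $\min\{M-1,m\}$ bit levels that distinguish $X_k$ from all other $X_l$. Set $q(\vb,y)=M^{-d}$, where $d$ is the number of chosen levels at which $\vb$ differs from $X_k$. If $y$ points to no index, set $q(\vb,y)=1$. This is a positive bit metric.

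If $y$ points to an index, the denominator in \eqref{eq:gmi} is at most $2/M\le1$. The logarithm is then at least $\ln(M/2)$ if that index was sent, and at least $-\min\{M-1,m\}\ln M$ if it was not. For all other $y$, the logarithm is zero. A change of measure gives, for every $y$,
\begin{align*}
\Pr[\imath(\bar{\vB},y)>\gamma]\le e^{-\gamma}\Pr[\imath(\vB,Y)>\gamma\,|\,Y=y].
\end{align*}
Averaged over the labels, the output thus points to the sent index with probability at least $T(\gamma)(1-Me^{-\gamma})$. It points to another index with probability at most $T(\gamma)Me^{-\gamma}$. By \eqref{eq:gmi},
\begin{align*}
\Clm\ge T(\gamma)\Bigl[\ln\frac M2-\min\{M,m+1\}Me^{-\gamma}\ln M\Bigr].
\end{align*}
With $M=\lceil e^{\gamma/3}\rceil$, the bracket is at least $\gamma/3-O(1)$. We fix $\gamma_0$ such that it is at least $\gamma/4$ for all $\gamma\ge\gamma_0$. For $3\ln m\le\gamma\le m$, we take $M=\lceil e^\gamma/m^2\rceil$ instead. Then $Me^{-\gamma}\le2/m^2$ and $\ln M\le m$, so the bracket is at least $\gamma-2\ln m-4$. Splitting the integral at $3\ln m$ gives, for large $m$,
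\begin{align}
\int_{\gamma_0}^mT(\gamma)\,d\gamma\le\bigl[4\ln(3\ln m)+\ln m\bigr]\Clm.\label{eq:t2}
\end{align}

\emph{Third term:} Since $\imath(\vb,y)\le-\ln P_{\vB}(\vb)$, only labels with $P_{\vB}(\vb)<e^{-m}$ contribute. Their total probability is at most $(2/e)^m$. The inequality $x(\ln x-m)^+\le x\ln x-x+1$ shows that
\begin{align*}
\Ex[(\imath-m)^+|\vB=\vb]\le\KL(W(\cdot|\vb)\Vert P_Y)\le\Ccm,
\end{align*}
where the last step is the optimality condition for a capacity-achieving distribution \cite[Theo.~4.5.1]{gallager}. The third term is thus at most $(2/e)^m\Ccm$.

Inserting this bound, \eqref{eq:t1} and \eqref{eq:t2} into \eqref{eq:three} yields
\begin{align*}
\bigl(1-(2/e)^m\bigr)\Ccm\le\bigl(\ln m+O(\ln\ln m)\bigr)\Clm,
\end{align*}
and the claim follows.\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{zehavi} E.~Zehavi, ``8-PSK trellis codes for a Rayleigh channel,'' \emph{IEEE Trans. Commun.}, vol.~40, no.~5, 1992.

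\bibitem{caire} G.~Caire, G.~Taricco, and E.~Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, 1998.

\bibitem{martinez09} A.~Martinez, A.~Guill\'en i F\`abregas, G.~Caire, and F.~Willems, ``Bit-interleaved coded modulation revisited: A mismatched decoding perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6, 2009.

\bibitem{shaping} A.~Guill\'en i F\`abregas and A.~Martinez, ``Bit-interleaved coded modulation with shaping,'' in \emph{Proc. IEEE ITW}, 2010.

\bibitem{boch14} G.~B\"ocherer, ``Probabilistic signal shaping for bit-metric decoding,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~431--435.

\bibitem{boch16} G.~B\"ocherer, ``Achievable rates for shaped bit-metric decoding,'' arXiv:1410.8075.

\bibitem{hui} J.~Y.~N. Hui, ``Fundamental issues of multiple accessing,'' Ph.D. dissertation, MIT, 1983.

\bibitem{ck81} I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, 1981.

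\bibitem{peng} L.~Peng, A.~Guill\'en i F\`abregas, and A.~Martinez, ``Improved exponents and rates for bit-interleaved coded modulation,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{martinez15} A.~Martinez, L.~Peng, A.~Alvarado, and A.~Guill\'en i F\`abregas, ``Improved information rates for bit-interleaved coded modulation,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{nguyen} T.~T. Nguyen and L.~Lampe, ``Bit-interleaved coded modulation with mismatched decoding metrics,'' \emph{IEEE Trans. Commun.}, vol.~59, no.~2, 2011.

\bibitem{cn95} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, 1995.

\bibitem{lapidoth} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, 1996.

\bibitem{somekh} A.~Somekh-Baruch, ``On achievable rates for channels with mismatched decoding,'' arXiv:1305.0547.

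\bibitem{scarlett16} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Multiuser random coding techniques for mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016, arXiv:1311.6635.

\bibitem{counter} J.~Scarlett, A.~Somekh-Baruch, A.~Martinez, and A.~Guill\'en i F\`abregas, ``A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels,'' arXiv:1508.02374.

\bibitem{survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' arXiv:2003.11694.

\bibitem{scarlett26} J.~Scarlett, ``Diagnosing the refuted mismatched decoding converse for binary-input channels,'' arXiv:2609.28109.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.

\bibitem{cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~EC-14, no.~3, 1965.

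\bibitem{ckbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{shannon57} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, 1957.

\end{thebibliography}

\end{document}
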